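\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Regret Analysis for Biased Dueling Bandits\\ with Stochastic Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dueling bandit with delayed feedback, a comparison whose result has not yet arrived can look like a win for the second arm. Yi, Kang and Li (2024) corrected this bias with the algorithm RUCB-Delay and gave regret bounds of order $K\log T$, with high probability and in expectation. We give a short, self-contained proof of both bounds. It controls only the upper confidence bounds of the Condorcet winner, one time step at a time, and derives both results from one count of the steps that incur regret. The only tools are Hoeffding's lemma and the inequalities of Markov and Chebyshev. The proof covers every exploration parameter $\alpha\ge1$, and it improves the additive terms $O(MK^2/\delta)$ and $O(MK^2)$, where $M$ is the length of the observation window, to $O(1/\delta)$ and $O(1)$.
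\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{$K$-armed dueling bandit problem} \citep{yue2012} models learning from comparisons, as in the evaluation of search engines or recommendations. A player repeatedly offers two arms and is told which one was preferred. In many applications this answer takes time. A customer who is shown an alternative to a product may switch to it days later, and until then appears to prefer the original. Delay therefore biases the data toward one of the two positions.

\citet{yi2024} formalized this situation and proposed RUCB-Delay, which runs the RUCB algorithm of \citet{zoghi2014} on bias-corrected estimates. Their main result bounds its regret with high probability and in expectation. The proof has three stages. First, it shows that the confidence intervals of all pairs hold simultaneously after a burn-in period. To do so, it reindexes time by the comparisons of each pair and the $M$ steps that follow each comparison, and applies a union bound in three regimes. Second, it refers to the proofs of Proposition~2 and Theorem~4 of \citet{zoghi2014}, which count comparisons, estimate an implicitly defined time, and bound a sum of geometric waiting times. Third, it integrates the resulting quantile bound to obtain the expected regret.

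In this work, we prove the same result, for the same algorithm, by a direct argument. The starting point is that RUCB needs much less than valid confidence intervals. It is enough that the upper confidence bounds of the best arm retain \emph{half} of its advantage over each other arm. Our contributions are the following.
\begin{itemize}
\item We give a complete proof that uses no lemma from earlier analyses. It needs no time-uniform confidence event, no concentration for pairs of suboptimal arms, no implicitly defined time, no geometric waiting times, and no integration of quantiles.
\item The resulting bounds have explicit constants and do not depend on $M$.
\item The argument also settles two points in the original proof. That proof applies Hoeffding's inequality conditionally on the whole sequence of selections, although later selections depend on earlier outcomes. Its bound on the expectation also contains a factor $1/(\alpha-1)$, so it does not reach the stated endpoint $\alpha=1$. We condition only on the past, and treat all $\alpha\ge1$ alike.
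\end{itemize}

\subsection{Related Work}

Apart from \citet{yi2024}, the closest work is the analysis of RUCB by \citet{zoghi2014}. We keep three of its ideas: a pair is compared only while its confidence interval is wide; a comparison of the best arm with itself makes that arm the hypothesized winner; and the hypothesized winner is then selected at least half of the time. Their scheme of a burn-in period followed by further phases has been reused for comparisons of several arms \citep{saha2019,du2020} and for several players \citep{raveh2024}. Without delay, other algorithms have sharper guarantees \citep{komiyama2015,saha2022}.

Summing the failure probabilities of single steps is classical for UCB \citep{auer2002}, and \citet{wu2016} do so for dueling bandits. Allowing the index of the best arm to fall slightly below its mean, so that the union bound over sample sizes becomes a geometric series, is also standard; see \citet[Chapter~8]{lattimore2020}. What we add is a weighted count of the failures that controls both their number and the time of the last one. This allows the regret to be bounded along each trajectory.

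The model of delayed conversions, the delay-discounted counts and the form of the confidence radius come from \citet{vernade2017}, who handle adaptive sampling with a self-normalized inequality. More recently, \citet{wang2026} and \citet{oh2026} have studied delays in contextual dueling bandits, with different algorithms and guarantees. We know of no other proof of the bounds for RUCB-Delay.

\subsection{Organization}

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:alg} recalls the algorithm and states two lemmas and the regret bounds. Section~\ref{sec:discussion} comments on the argument, and Appendix~\ref{app} contains the proofs.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. Arm $1$ is a \emph{Condorcet winner}: the gap $\Delta_j=\mu_{1j}-\frac12$ is positive for every $j\neq1$. We write $\Delta_{\max}=\max_j\Delta_j\le\frac12$. Delays follow a distribution $\mathcal D$ on $\mathbb N$. Step $t=1,2,\dots$ proceeds as follows.
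\begin{enumerate}
\item The player sees $Y_{s,t}=X_s\,\I(D_s\le t-s)$ for every $s<t$.
\item The player selects an ordered pair of arms $(u_t,v_t)$.
\item The environment draws an outcome $X_t\sim\mathrm{Bernoulli}(\mu_{u_tv_t})$ and a delay $D_t\sim\mathcal D$.
\end{enumerate}
Formally, let $\cF_t$ be generated by the pairs selected up to and including step $t$ and by all $(X_s,D_s)$ with $s<t$, whether or not the player has seen them. Given $\cF_t$, the variables $X_t$ and $D_t$ are independent and have the stated laws. The cumulative regret is
\[
\cR(T)=\sum_{t=1}^T\frac{\Delta_{u_t}+\Delta_{v_t}}2 .
\]

\section{Algorithm: Known Delay Distribution}\label{sec:alg}

We recall the estimator and the algorithm of \citet{yi2024}, and then turn to the analysis.

\subsection{Parameter Estimation}

Let $\tau_d=\bP(D_1\le d)$. We assume $\tau_1>0$, since the bounds are vacuous otherwise. Feedback delayed by more than $M\ge1$ steps is ignored. For $s<t$, put
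\[
\tilde Y_{s,t}=X_s\,\I\bigl(D_s\le\min(M,t-s)\bigr),\qquad w_{s,t}=\tau_{\min(M,t-s)},\qquad \I^s_{ij}=\I\bigl((u_s,v_s)=(i,j)\bigr).
\]
For $i\ne j$, the number of comparisons, its discounted version, and the corrected number of wins are
\begin{gather*}
N_{ij}(t)=\sum_{s<t}(\I^s_{ij}+\I^s_{ji}),\qquad
\tilde N_{ij}(t)=\sum_{s<t}w_{s,t}(\I^s_{ij}+\I^s_{ji}),\\
S_{ij}(t)=\sum_{s<t}\Bigl(\tilde Y_{s,t}\,\I^s_{ij}+(w_{s,t}-\tilde Y_{s,t})\,\I^s_{ji}\Bigr).
\end{gather*}
The estimate of $\mu_{ij}$ is $S_{ij}(t)/\tilde N_{ij}(t)$. Directly from the definitions,
\begin{equation}\label{eq:basic}
S_{ij}(t)+S_{ji}(t)=\tilde N_{ij}(t)\ge\tau_1N_{ij}(t).
\end{equation}

\subsection{Algorithm}

Fix $\alpha\ge1$. RUCB-Delay uses the indices $U_{ii}(t)=\frac12$ and
\[
U_{ij}(t)=\frac{S_{ij}(t)+\sqrt{\alpha N_{ij}(t)\log t}}{\tilde N_{ij}(t)}\qquad(i\ne j).
\]
If $N_{ij}(t)=0$, the index is set optimistically; any value of at least $1$ will do. Starting from $\cB_0=\varnothing$, the pair at step $t$ is chosen by the rule of RUCB.\footnote{The prose of \citet{yi2024} transposes the subscripts in item~3. Their pseudocode defers to RUCB, and their proof uses the rule stated here, including its treatment of ties.}
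\begin{enumerate}
\item Form the candidate set $\cC_t=\{i:U_{ij}(t)\ge\frac12\text{ for all }j\}$. Put $\cB_t=\cC_t$ if $|\cC_t|=1$, and $\cB_t=\cB_{t-1}\cap\cC_t$ otherwise. Thus $\cB_t$ holds at most one arm, the hypothesized winner.
\item If $\cB_t\neq\varnothing$ and $|\cC_t|>1$, toss a fresh fair coin. On heads, $u_t$ is the arm in $\cB_t$; on tails, it is uniform on $\cC_t\setminus\cB_t$. In all other cases, $u_t$ is uniform on $\cC_t$, or on all arms if $\cC_t=\varnothing$.
\item Choose $v_t$ to maximize $U_{v u_t}(t)$ over all arms $v$. In case of a tie, choose $v_t\ne u_t$.
\end{enumerate}
The rule does not use the horizon, so we let it run forever.

\subsection{Regret Analysis}

We measure the difficulty of the problem by
\[
a_j=\frac{\alpha}{\tau_1^2\Delta_j^2}\ge4\quad(j\neq1),\qquad H=\Bigl\lceil17\sum_{j=2}^Ka_j\Bigr\rceil .
\]
Call step $t$ \emph{costly} if $(u_t,v_t)\ne(1,1)$. Only costly steps incur regret, and each incurs at most $\Delta_{\max}$. Call step $t$ \emph{good} if
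\[
U_{1j}(t)\ge\frac12+\frac{\Delta_j}2\qquad\text{for all }j\ne1,
\]
and \emph{bad} otherwise. The first lemma says that bad steps are rare.

\begin{lemma}\label{lem:bad}
For every $t\ge1$, step $t$ is bad with probability at most $H/t^2$.
\end{lemma}

The second lemma is deterministic. It is the counting argument of \citet{zoghi2014}, applied to the good steps wherever they occur.

\begin{lemma}\label{lem:count}
For every real $t\ge2$, at most $KH\log t$ of the steps $s\le t$ are both good and costly. At most $H\log t$ of these have $u_s=1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. They already give an expected regret of order $KH\log T$. To remove the factor $K$, we observe that after the last bad step the algorithm must eventually select $(1,1)$, and that from then on $\cB_t=\{1\}$. The fair coin then balances the steps with $u_t\ne1$ against costly steps with $u_t=1$. This leads to the following bounds, proved together in Appendix~\ref{app:theorems}.

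\begin{theorem}\label{thm:hp}
Let $\alpha\ge1$, $\delta>0$ and $T\ge1$. With probability at least $1-\delta$, RUCB-Delay satisfies
\[
\cR(T)\le\Delta_{\max}\Bigl(\frac{21}{\delta}+5KH\log(KH)+3H\log T\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:exp}
Let $\alpha\ge1$ and $T\ge1$. RUCB-Delay satisfies
\[
\E[\cR(T)]\le\Delta_{\max}\bigl(10+5KH\log(KH)+2H\log T\bigr).
\]
\end{theorem}

These statements contain the two theorems of \citet[Section~3.3]{yi2024}. Their high-probability bound is
\begin{equation}\label{eq:original}
O\Bigl(\frac{MK^2}{\delta}\Bigr)+\tilde O(\Sigma)+O\Bigl(\sum_{j=2}^K\frac{\alpha}{\tau_1^2\Delta_j^2}\log T\Bigr),
\qquad
\Sigma=\frac1{\tau_1^2}\sum_{i<j}\frac{\alpha}{\min(\Delta_i^2,\Delta_j^2)},
\end{equation}
and their bound in expectation has $O(MK^2)$ as its first term. Here $\tilde O(\Sigma)$ stands for $O(\Sigma\log\Sigma)$, and for $i=1$ the minimum is read as $\Delta_j^2$, as in \citet{zoghi2014}. Since a maximum is at least an average,
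\[
\Sigma=\sum_{j\ge2}a_j+\sum_{2\le i<j}\max(a_i,a_j)\ge\frac K2\sum_{j\ge2}a_j\ge\frac{KH}{36}.
\]
Each term of our bounds is therefore at most an absolute constant times the corresponding term of theirs.

\section{Discussion}\label{sec:discussion}

We have derived the regret bounds for RUCB-Delay from one tail estimate and one count. The delay enters only through \eqref{eq:basic} and the identity $\E[\tilde Y_{s,t}\mid\cF_s]=w_{s,t}\,\mu_{u_sv_s}$. The proof never compares the estimates at two different times, so it does not have to track feedback as it arrives. This is why $M$ disappears. If an additive term $O(MK^2)$ is accepted, the same proof allows $\tau_1$ to be replaced by $\tau_M$ (Remark~\ref{rmk:tauM}).

\citet{yi2024} also study an elimination algorithm for the case where only the mean delay is known, and give a minimax lower bound. These are separate results, and we have not revisited them.

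\appendix

\section{Regret Analysis of RUCB-Delay}\label{app}

\subsection{Proof of Lemmas~\ref{lem:bad} and~\ref{lem:count}}\label{app:lemmas}

We use Hoeffding's lemma \citep{hoeffding1963}: if $\xi$ has mean zero and takes values in an interval of length $1$, then $\E e^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
Fix $t$ and $j\ne1$, and omit the argument $t$. Since $\mu_{j1}=1-\mu_{1j}$,
\[
Z:=\mu_{1j}\tilde N_{1j}-S_{1j}=\sum_{s<t}(\I^s_{j1}-\I^s_{1j})\bigl(\tilde Y_{s,t}-w_{s,t}\,\mu_{u_sv_s}\bigr).
\]
The $s$th summand is $\cF_{s+1}$-measurable. Given $\cF_s$, it is a centered Bernoulli variable, up to sign, if arms $1$ and $j$ are compared at step $s$, and it is zero otherwise. Applying Hoeffding's lemma to one summand at a time gives $\E\exp(\lambda Z-\lambda^2N_{1j}/8)\le1$. For $z>0$ and $n\ge1$, Markov's inequality with $\lambda=4z/n$ yields
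\[
\bP(Z\ge z,\ N_{1j}=n)\le e^{-2z^2/n}.
\]
Suppose that $U_{1j}<\frac12+\frac{\Delta_j}2=\mu_{1j}-\frac{\Delta_j}2$. Then $n=N_{1j}$ is positive, and $Z>\sqrt{\alpha n\log t}+n\tau_1\Delta_j/2$ by \eqref{eq:basic}. This event therefore has probability at most
\[
\sum_{n\ge1}t^{-2\alpha}e^{-n\tau_1^2\Delta_j^2/2}\le\frac{2\,t^{-2\alpha}}{\tau_1^2\Delta_j^2}\le\frac{2a_j}{t^2}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that $(i,j)\ne(1,1)$ is selected at a good step $s\le t$. Then $1\in\cC_s$, so $\cC_s$ is nonempty and $i\in\cC_s$. Recall that $j$ maximizes $U_{ji}(s)$.
\begin{itemize}
\item If $i\ne1$, then $U_{ij}(s)\ge\frac12$ and $U_{ji}(s)\ge U_{1i}(s)\ge\frac12+\frac{\Delta_i}2$. In particular, $j\ne i$. Put $k=i$.
\item If $i=1$, then $U_{ij}(s)\ge\frac12+\frac{\Delta_j}2$ and $U_{ji}(s)\ge U_{11}(s)=\frac12$. Put $k=j$.
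\end{itemize}
In both cases, either $N_{ij}(s)=0$ or, by \eqref{eq:basic},
\[
\frac{\Delta_k}2\le U_{ij}(s)+U_{ji}(s)-1\le2\sqrt{\frac{\alpha\log t}{\tau_1^2N_{ij}(s)}}.
\]
Hence $N_{ij}(s)\le16a_k\log t$. Each selection of $(i,j)$ raises $N_{ij}$ by one, so this pair is selected at no more than $1+16a_k\log t\le17a_k\log t$ good steps up to $t$. Each $k\ne1$ arises from $K$ ordered pairs, namely $(1,k)$ and the pairs $(k,j)$ with $j\ne k$. Summing over $k$ gives both claims.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:hp} and~\ref{thm:exp}}\label{app:theorems}

\begin{proof}
The case $T=1$ is trivial, so let $T\ge2$. If $(1,1)$ is selected at step $t$, then $U_{j1}(t)<\frac12$ for all $j\ne1$ by the choice of $v_t$. Also, $1\in\cC_t$ at every good step. Thus
\begin{equation}\label{eq:lock}
\text{if step $t$ is good and not costly, then }\cB_t=\cC_t=\{1\}.
\end{equation}
We count the costly steps up to $T$ in three groups.

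\medskip\noindent\textbf{Bad steps.}
Define
\[
W=\sum_{t>H}\sqrt{t/H}\;\I(\text{step $t$ is bad}),\qquad x=KH+W.
\]
Lemma~\ref{lem:bad} gives $\E W\le\sqrt H\sum_{t>H}t^{-3/2}\le2$, so $x$ is almost surely finite. Every weight in $W$ is at least $1$, so there are at most $H+W$ bad steps. Moreover, every bad step $t$ satisfies $t\le H\max(1,W^2)\le x^3$.

\medskip\noindent\textbf{Good steps up to $x^4$.}
By Lemma~\ref{lem:count}, the number of costly steps in this group is at most
\[
4KH\log x\le4KH\log(KH)+4W.
\]
The left side is also at most $4x^2$. Since $x\ge3$, the interval $(x^3,x^4]$ contains more than $4x^2$ steps, all of them good. One of them is therefore not costly, and at that step $\cB_t=\{1\}$ by \eqref{eq:lock}. Arm $1$ belongs to $\cC_t$ at all later steps, so $\cB_t=\{1\}$ for every $t>x^4$.

\medskip\noindent\textbf{Steps after $x^4$.}
Call any step $t\le T$ a \emph{toss} if it is good and $\cB_t=\{1\}\ne\cC_t$. This definition does not involve $x$, and whether $t$ is a toss is determined before $u_t$ is drawn. Given the past, a toss is a head ($u_t=1$) or a tail ($u_t\ne1$) with equal probability. Heads are costly by \eqref{eq:lock}, so Lemma~\ref{lem:count} allows at most $H\log T$ of them. Let $Q$ be the number of tails minus the number of heads. It is a sum of martingale differences, equal to $\pm1$ at tosses and to $0$ elsewhere. Hence
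\[
\E Q=0,\qquad \E Q^2=\E[\#\text{tosses}]=2\,\E[\#\text{heads}]\le2H\log T.
\]
A costly step in $(x^4,T]$ is good, and it either has $u_t=1$ or is a tail. There are at most $H\log T$ steps of the first kind by Lemma~\ref{lem:count}, and at most $H\log T+Q$ tails.

\medskip
Adding the three counts and using $H\le KH\log(KH)$, we obtain, almost surely,
\[
\cR(T)\le\Delta_{\max}\bigl(5KH\log(KH)+2H\log T+5W+Q\bigr).
\]
Taking expectations proves Theorem~\ref{thm:exp}. The inequalities of Markov and Chebyshev give
\[
\bP\Bigl(W>\frac4\delta\Bigr)\le\frac\delta2,\qquad
\bP\Bigl(Q>H\log T+\frac1\delta\Bigr)\le\frac{2H\log T}{(H\log T+1/\delta)^2}\le\frac\delta2,
\]
which proves Theorem~\ref{thm:hp}.
\end{proof}

\begin{remark}\label{rmk:tauM}
The following extension is not needed for the theorems. \citet{yi2024} note that $\tau_1$ may be replaced by $\tau_M/(M+1)$ in \eqref{eq:original}. In fact it may be replaced by $\tau_M$. Put $b=2MK$ and $H'=64\sum_{j\ge2}\alpha/(\tau_M^2\Delta_j^2)$. Discarding the last $M$ steps, as in \citet{vernade2017}, shows that
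\[
\tilde N_{ij}\ge\tau_M(N_{ij}-M)\ge\tau_MN_{ij}/2\qquad\text{whenever }N_{ij}\ge2M.
\]
In the proof of Lemma~\ref{lem:bad}, bound each term with $n<2M$ by $t^{-2}$, and use $\tau_M/2$ in place of $\tau_1$ in the other terms. A step $t$ is then bad with probability at most $(b+H')/t^2$. The same case distinction in Lemma~\ref{lem:count} replaces $H\log t$ by $b+H'\log t$. Now repeat the proof above with $H=\lceil b+H'\rceil$. The second group still has at most $K(b+4H'\log x)\le4x^2$ costly steps, and the total count becomes
\[
H+W+K(b+4H'\log x)+2(b+H'\log T)+Q,
\]
where $\E W\le2$, $\E Q=0$ and $\E Q^2\le2(b+H'\log T)$. Since $KH'\log x\le KH'\log(KH')+x$, the expected regret is $O\bigl(MK^2+KH'\log(KH')+H'\log T\bigr)$. The same bound, plus $O(1/\delta)$, holds with probability at least $1-\delta$.
\end{remark}

\end{document}
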